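# Equivalence between zero-free data and pure noise in finite-state Markov generative models, with applications to spin-flip dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generative models in which $N$ pixels with finitely many states are noised independently by a reversible Markov dynamics. We compare the pair formed by an image and its noised copy with the same pair when the image is pure noise. If the data have no Lee–Yang zeros in a polydisc of fixed radius, the first pair at time $t\ge\tau$ is obtained exactly from the second at time $t-\tau$ by processing the two components separately. The converse holds with $t+\tau'$ if the data contain a fixed amount of noise, as every Gibbs measure with bounded local interactions does. Neither shift depends on $N$. Under both assumptions, the whole singular spectrum of the backward propagator is therefore the forward spectrum, up to these shifts. If the pixel dynamics also obeys a triangle rule, as spin flips and uniform resampling do, the backward and forward propagators factor through each other, and the reconstruction error falls from near one to near zero in a bounded window around an explicit time. For the zero-field Ising ferromagnet on $\mathbb Z^d$, the equivalence holds uniformly in the volume if and only if $\beta<\beta_c$.

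## I. Introduction

Markov generative models produce new samples by reversing a dynamics that turns data into noise [2–4]. The two directions of time look very different. The forward dynamics acts on each pixel separately and is easily diagonalized, whereas the backward dynamics couples all the pixels through the data. Monthus [1] expanded the backward propagator on the forward eigenvectors. For a fixed number $N$ of pixels, she found a leading reconstruction error of order $e^{-2e_1t}$, where $e_1$ is the forward gap.

For large $N$, only part of the backward dynamics is understood. The standard convergence proofs bound the reconstruction error by the forward distance to equilibrium at the same time [5–7]. For Gaussian noise, contraction rates of the backward dynamics follow from functional inequalities [8] or from dissipativity of the score [9]. For spin systems, the absence of zeros of the partition function bounds the influence matrices [10,11]. The closest result in spirit is that of Chandrasekaran, Gaitonde, Moitra and Vasilyan [12]: for many high-temperature models, all the eigenvalues of the Glauber dynamics are comparable to those of a product measure. Each of these works controls a particular distance or operator.

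Here we ask whether the entire dependence between an image and its noised copy reduces to that of independent pixels, uniformly in $N$. We take finite-state pixels with a reversible dynamics, and use two assumptions on the data: (Z), there are no Lee–Yang zeros near zero field, and (N), the data contain some noise. The answers are as follows.

(i) The joint law of the image and its noised copy can be produced exactly from the corresponding law for pure noise under (Z), and can produce it exactly under (N). The two components are processed separately, and time is shifted by a constant (Theorem 1). This locates every singular value of the backward propagator.

(ii) Under (Z) and (N), the backward and forward propagators factor through each other if the pixel dynamics obeys a triangle rule. This rule is necessary (Theorem 2).

(iii) Under (Z), (N) and the triangle rule, the time needed for reconstruction is given by an explicit formula, up to an additive constant (Theorem 3).

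The comparison in (i) is known in information theory as non-interactive simulation [14,15], and the one in (ii) is Blackwell's order [13]. Assumption (Z) concerns small fields only. It involves no conditioning on pixels, and it holds for some data on which all local dynamics are frozen.

Section II sets up the forward dynamics, the assumptions and a positivity lemma. Section III proves (i) and (ii), and Section IV proves (iii). Section V treats spin models, and Section VI concludes.

## II. Spectral properties of the forward dynamics and assumptions on the data

### A. Forward and backward propagators for the $N$ pixels

Each pixel takes values in $\mathcal A=\{1,\dots,q\}$, with $q\ge2$. The pixels evolve independently, with an irreducible generator in detailed balance with $p_*$. Write $\langle\cdot\rangle$ for the average over $p_*$, and set $p_{\min}=\min p_*$ and $P_*=p_*^{\otimes N}$.

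The left eigenvectors $l_0=1,l_1,\dots,l_{q-1}$ form a real orthonormal basis, with energies $0=e_0<e_1\le\dots\le e_{q-1}$. **We choose the unit of time so that $e_1=1$.** The forward propagator is

$$K_t(\vec x,\vec y)=P_*(\vec y)\prod_{n=1}^N k_t(x_n,y_n),\qquad k_t(x,y)=\sum_\alpha e^{-te_\alpha}l_\alpha(x)l_\alpha(y).$$

Its eigenvectors are $L_{\vec\alpha}(\vec x)=\prod_n l_{\alpha_n}(x_n)$, with energies $E_{\vec\alpha}=\sum_ne_{\alpha_n}$. Distributions are row vectors. A Markov kernel is a nonnegative matrix whose rows sum to one.

For the data distribution $P^{ini}$, let $L^{ini}_{\vec\alpha}$ be the mean of $L_{\vec\alpha}$ and let $P_t=P^{ini}K_t$. The joint law, the backward propagator and the reconstructed distribution are

$$\mathcal J_t(\vec x,\vec y)=P^{ini}(\vec x)K_t(\vec x,\vec y),\qquad B_t(\vec y,\vec x)=\frac{\mathcal J_t(\vec x,\vec y)}{P_t(\vec y)},\qquad B^{[0,t]}=P_*B_t .$$

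For pure noise, the joint law $\mathcal J^*_t(\vec x,\vec y)=P_*(\vec x)K_t(\vec x,\vec y)$ is symmetric and describes $N$ independent pairs of pixels.

### B. The triangle rule and an auxiliary basis for a single pixel

Call a real orthonormal basis $b_0=1,b_1,\dots,b_{q-1}$ *triangular* if

$$\langle b_\alpha b_\beta b_\gamma\rangle=0\quad\text{whenever}\quad e_\gamma>e_\alpha+e_\beta. \tag{1}$$

The dynamics obeys the *triangle rule* if the basis $l$ is triangular. This holds whenever $e_{q-1}\le2e_1$, hence for all two-state dynamics and for resampling from $p_*$.

A triangular basis always exists. Let $V_\alpha$ be the algebra of functions that are constant on $\{\alpha+1,\dots,q\}$. Put $g_0=1$, and let $g_\alpha$ be a unit vector of $V_\alpha$ orthogonal to $V_{\alpha-1}$. Then $g_\alpha g_\beta\in V_{\max(\alpha,\beta)}$, so $g$ is triangular.

For $a,b\in\{l,g\}$ and any real $t$, define

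$$k^{ab}_t(x,y)=\sum_\alpha e^{-te_\alpha}a_\alpha(x)b_\alpha(y),\qquad T_t^{ab}(x,y)=p_*(y)k^{ab}_t(x,y),\qquad K^{ab}_t=(T_t^{ab})^{\otimes N}.$$

These matrices have unit row sums and satisfy $K_s^{ab}K_t^{bc}=K^{ac}_{s+t}$, with $K_t^{ll}=K_t$. Set

$$m^{ab}(t)=\min k_t^{ab}\le1,\qquad \kappa=\sqrt{q/p_{\min}},\qquad \Gamma=q\kappa^2,\qquad v=\log(2\Gamma).$$

For $t>0$ we have

$$m^{ab}(t)\ge1-\Gamma e^{-t},\qquad m^{gg}(t)\ge1-e^{-t},\qquad m^{ll}(t)>0. \tag{2}$$

The first bound holds because basis vectors are bounded by $p_{\min}^{-1/2}$. For the second, summation by parts writes $T_t^{gg}$ as a mixture of the conditional expectations onto the $V_\alpha$, with weight $1-e^{-t}$ on $V_0$. The third is irreducibility. In particular, for $t\ge v$ every $K_t^{ab}$ is a Markov kernel and $m^{ab}(t)\ge1/2$.

For a triangular basis $b$ and $u\ge0$, introduce the norm

$$\|\phi\|_u=\kappa\sum_\alpha e^{ue_\alpha}|\langle\phi b_\alpha\rangle|\ \ge\ \max|\phi| .$$

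Cauchy–Schwarz gives $\sum_\gamma|\langle b_\alpha b_\beta b_\gamma\rangle|\le\kappa$. Together with Eq. (1), this yields

$$\|\phi\psi\|_u\le\|\phi\|_u\|\psi\|_u. \tag{3}$$

Directly from the definitions, for $s\ge0$,

$$\max|T^{ab}_{-u}\phi|\le\|\phi\|_u,\qquad \|k^{ab}_{u+s}(x,\cdot)-1\|_u\le\Gamma e^{-s},\qquad \|k^{ab}_{u+s}(x,\cdot)\|_u\le\Gamma. \tag{4}$$

### C. Two assumptions on the initial condition

For a distribution $\mu$ and complex fields $h_n\in\mathbb C^{\mathcal A}$, define the partition function

$$Z_\mu(h_1,\dots,h_N)=\sum_{\vec x}\mu(\vec x)\prod_n\bigl(1+h_n(x_n)\bigr).$$

For $0<r\le1$ and $\delta>0$, we consider two properties of a distribution.

* **(Z$_r$)** Its partition function does not vanish when $\|h_n\|_\infty<r$ for all $n$.
* **(N$_\delta$)** It equals $\mu K_\delta$ for some distribution $\mu$.

Property (Z$_r$) is preserved when a Markov kernel $T$ is applied to each pixel, because this replaces $h_n$ by $Th_n$ and $\|Th_n\|_\infty\le\|h_n\|_\infty$.

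Under (Z$_r$), the dependence on one field has the form $Z=Z|_{h_n=0}\,(1+\lambda(h_n))$ with $\lambda$ linear. Since $\lambda$ avoids the value $-1$ on the ball of radius $r$, we have $|\lambda(h_n)|\le\|h_n\|_\infty/r$. On the polydisc of radius $r/2$, therefore,

$$|Z(h)|\le3|Z(h')|\ \text{ if $h,h'$ differ at one pixel},\qquad |\log Z(h)|\le N\log2. \tag{5}$$

### D. A positivity lemma that is uniform in the number of pixels

We will run the forward dynamics for negative times, which produces signed weights. The next lemma controls $N$ such operations under a condition that does not involve $N$. Its proof removes one pixel at a time and preserves the hypothesis with exactly the same constant. This strategy resembles the barrier method of [16] and the complex cones of [17].

**Lemma 1.** *Let $D\subset\mathbb C^d$ be an open polydisc centred at $0$. Let $F$ be holomorphic on $D^N$ and real at real points, with $F(0)>0$. Suppose that*

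$$|F(h)|\le\Lambda|F(h')|\quad\text{whenever $h,h'$ differ in only one of the $N$ blocks.}$$

*Let $\ell_1,\dots,\ell_N$ be real signed measures with compact support in $D$, invariant under complex conjugation. Suppose that, for every holomorphic $\Phi$ on $D$,*

$$|\ell_n(\Phi)-\Phi(0)|\le\frac1{4\Lambda}\sup_{D/2}|\Phi-\Phi(0)|. \tag{6}$$

*Then $(\ell_1\otimes\dots\otimes\ell_N)(F)>0$.*

*Proof.* The hypotheses imply that $\Lambda\ge1$ and that $F$ has no zeros. It suffices to show that $\tilde F(\xi)=\ell_1(F(\cdot,\xi))$ satisfies the same hypotheses on $D^{N-1}$.

Take $\xi,\xi'$ differing in at most one block, and put

$$G(h)=\frac{F(h,\xi')}{F(0,\xi')},\qquad \Phi(h)=\frac{F(h,\xi)}{\Lambda F(h,\xi')}.$$

Then $G(0)=1$, $|G|\le\Lambda$ and $|\Phi|\le1$. Equation (6) gives $|\ell_1(G)-1|\le1/2$.

The Schwarz–Pick lemma, applied on complex lines through the origin, gives for $h\in D/2$

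$$|\Phi(h)-\Phi(0)|\le\frac{1-|\Phi(0)|^2}{2-|\Phi(0)|}\le2\bigl(1-|\Phi(0)|\bigr).$$

Apply Eq. (6) to $G\cdot(\Phi-\Phi(0))$, which vanishes at $0$:

$$|\ell_1(G\Phi)-\Phi(0)\ell_1(G)|\le\tfrac12\bigl(1-|\Phi(0)|\bigr)\le\bigl(1-|\Phi(0)|\bigr)|\ell_1(G)|.$$

Hence $|\ell_1(G\Phi)|\le|\ell_1(G)|$, which is the inequality $|\tilde F(\xi)|\le\Lambda|\tilde F(\xi')|$.

By conjugation invariance, $\tilde F$ is real at real points. Taking $\xi'=0$ then gives $\tilde F(0)=F(0)\ell_1(G)\ge F(0)/2>0$. ∎

### E. Gibbs measures contain noise at every temperature

Property (N$_\delta$) holds by construction if generation is stopped at time $\delta$. It also holds for Gibbs measures, a fact akin to the convergence of low-activity expansions.

**Lemma 2.** *Let $P^{ini}\propto P_*\exp\sum_I\psi_I(\vec x_I)$. Suppose that each set $I$ has at most $R$ pixels and that $\sum_{I\ni n}\max|\psi_I|\le J$ for every $n$. Then (N$_\delta$) holds for some $\delta>0$ depending only on $R$, $J$ and the pixel dynamics.*

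*Proof.* Let $f=P^{ini}/P_*$. By detailed balance, it suffices to show that $K_{-\delta}f>0$, since $\mu=P_*\cdot K_{-\delta}f$ is then a distribution with $\mu K_\delta=P^{ini}$.

Fix $\vec x$, and let $\mathbf 1_y$ denote the indicator of the state $y$. On the polydisc of radius $3$, set

$$F(h)=\exp\sum_I\sum_{\vec y_I}\psi_I(\vec y_I)\prod_{n\in I}(\mathbf 1_{x_n}+h_n)(y_n).$$

This function satisfies the hypotheses of Lemma 1 with $\Lambda=\exp(2J(1+3q)^R)$. At the points $h_n=\mathbf 1_{y_n}-\mathbf 1_{x_n}$ it equals a fixed positive multiple of $f(\vec y)$.

Let $\ell_n$ put the weight $T^{ll}_{-\delta}(x_n,y)$ on the point $\mathbf 1_y-\mathbf 1_{x_n}$. The weights with $y\ne x_n$ are $O(\delta)$, so Eq. (6) holds for small $\delta$. Lemma 1 gives $(K_{-\delta}f)(\vec x)>0$. ∎

## III. Factorization properties of the reconstructive backward dynamics

The first two subsections share the following setting. Take $a,b\in\{l,g\}$ with $b$ triangular, a distribution $\mu$, and times $s\ge0$ and $t>0$ with $m^{ab}(t)>0$. Draw $\vec X$ from $\mu_s=\mu K_s^{aa}$ and then $\vec Y$ from $K_t^{ab}(\vec X,\cdot)$. The law of $\vec X$ given $\vec Y$ is

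$$B(\vec y,\vec x)=\frac{\mu_s(\vec x)\prod_nk_t^{ab}(x_n,y_n)}{Z_\mu(\eta(y_1),\dots,\eta(y_N))},\qquad \eta(y)=k^{ab}_{s+t}(\cdot,y)-1. \tag{7}$$

### A. A backward step as a forward step followed by a Markov kernel

**Lemma 3.** *Let $A=96q\Gamma^2$. Suppose that $\mu$ satisfies (Z$_r$), that $0<\tau\le t$, and that*

$$m^{ab}(\tau)\ge\frac Ar\,e^{-s-\tau}. \tag{8}$$

*Then $B=K^{bb}_{t-\tau}M$ for some Markov kernel $M$.*

*Proof.* Put $u=t-\tau$ and $M=K^{bb}_{-u}B$. The rows of $M$ sum to one and $K_u^{bb}M=B$, so only nonnegativity needs proof.

Fix $\vec x$ and $\vec z$. Let $D\subset\mathbb C^{\mathcal A}$ be the polydisc of radius $r/2$, and define

$$\ell_n(\Phi)=\frac{T^{bb}_{-u}\bigl[k^{ab}_t(x_n,\cdot)\,\Phi(\eta(\cdot))\bigr](z_n)}{k^{ab}_\tau(x_n,z_n)}.$$

Then $\ell_n(1)=1$, and Eq. (7) gives

$$M(\vec z,\vec x)=\mu_s(\vec x)\Bigl[\prod_nk^{ab}_\tau(x_n,z_n)\Bigr]\,(\ell_1\otimes\dots\otimes\ell_N)(1/Z_\mu). \tag{9}$$

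Set $\sigma=4\Gamma e^{-s-\tau}/r$, so that $\sigma\le m^{ab}(\tau)/(24q\Gamma)$ by Eq. (8). By Eq. (4), each of the $q$ components of $\eta$ has norm $\|\cdot\|_u$ at most $\sigma r/4$. In particular, $\ell_n$ is a real measure on finitely many real points of $D/2$.

Let $\Phi$ be holomorphic on $D$, and let $S=\sup_{D/2}|\Phi-\Phi(0)|$. By Cauchy's inequalities, its Taylor coefficients of degree $j\ge1$ are bounded by $S(4/r)^j$. Summing the Taylor series with Eq. (3), we get

$$\|\Phi\circ\eta-\Phi(0)\|_u\le S\bigl[(1-\sigma)^{-q}-1\bigr]\le2q\sigma S.$$

Equations (3) and (4) then give

$$|\ell_n(\Phi)-\Phi(0)|\le\frac{2q\sigma\Gamma S}{m^{ab}(\tau)}\le\frac S{12}.$$

By Eq. (5), Lemma 1 applies to $F=1/Z_\mu$ with $\Lambda=3$. The last factor in Eq. (9) is therefore positive. ∎

### B. A forward step as a backward step followed by a Markov kernel

**Lemma 4.** *Let $\mu$ be arbitrary and let $s,\tau>0$. Suppose that*

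$$m^{aa}(s)\ge2\Gamma^2e^{-\tau}\qquad\text{or}\qquad m^{ab}(\tau)\ge2\Gamma^2e^{-s}. \tag{10}$$

*Then $BM'=K^{bb}_{t+\tau}$ for some Markov kernel $M'$.*

*Proof.* For one pixel, define

$$G(x,z,x')=T^{ab}_{-t}\bigl[k^{bb}_{t+\tau}(z,\cdot)\,k^{ab}_{t+s}(x',\cdot)\bigr](x).$$

Expand the product as $kk'=k+k'-1+(k-1)(k'-1)$. Equations (3) and (4) give

$$G\ge m^{ab}(\tau)+m^{aa}(s)-1-\Gamma^2e^{-s-\tau},$$

which is nonnegative by Eqs. (2) and (10). Set

$$M'(\vec x,\vec z)=\frac{P_*(\vec x)P_*(\vec z)}{\mu_s(\vec x)}\sum_{\vec x\,'}\mu(\vec x\,')\prod_nG(x_n,z_n,x'_n).$$

Its rows sum to one, because $\sum_zp_*(z)G(x,z,x')=k_s^{aa}(x',x)$. Moreover,

$$\sum_xp_*(x)k_t^{ab}(x,y)G(x,z,x')=k^{bb}_{t+\tau}(z,y)\,k^{ab}_{t+s}(x',y).$$

In the product $BM'$, the sum over $\vec x\,'$ therefore cancels the denominator of Eq. (7). What remains is $K^{bb}_{t+\tau}(\vec y,\vec z)$. ∎

### C. Equivalence with pure noise for any reversible pixel dynamics

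For two laws of pairs, write $\mathcal J\succeq\mathcal J'$ if there are Markov kernels $M_1,M_2$ such that

$$\mathcal J'(\vec x\,',\vec y\,')=\sum_{\vec x,\vec y}\mathcal J(\vec x,\vec y)\,M_1(\vec x,\vec x\,')\,M_2(\vec y,\vec y\,').$$

Thus two observers, each holding one component of $\mathcal J$, can produce $\mathcal J'$ exactly, with no communication and no additional shared randomness.

Let $\tau_0=\log(2A/r)$ and $\tau_1=\log\bigl(8\Gamma^2/m^{ll}(\delta)\bigr)$. From now on, $\tau$ and $\tau'$ denote the constants

$$\tau=\tau_0+3v+2,\qquad \tau'=2\tau_1+3v+1. \tag{11}$$

They do not depend on $N$. The first equals $\log(1/r)+O(\log(1/p_{\min}))$.

**Theorem 1.** *Consider any irreducible reversible pixel dynamics with finitely many states, and any $N$.*

*(a) If $P^{ini}$ satisfies (Z$_r$), then $\mathcal J^*_{t-\tau}\succeq\mathcal J_t$ for all $t\ge\tau$.*

*(b) If $P^{ini}$ satisfies (N$_\delta$), then $\mathcal J_t\succeq\mathcal J^*_{t+\tau'}$ for all $t\ge0$.*

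*Proof.* Lemmas 3 and 4 trade the pair (image, noised copy) for the pair (noised copy, further noised copy). Repeating this drives the first component to equilibrium. The cost in time of each trade becomes small enough to be summable.

Write $[\mu,K]$ for the law $\mu(\vec x)K(\vec x,\vec y)$. Within the proof we also allow the two components to be exchanged. This is harmless because $\mathcal J^*$ is symmetric. The relation $\succeq$ is transitive. For fixed $N$ it is also preserved under limits, because the set of Markov kernels is compact. Applying $K_v^{lg}$ or $K_v^{gl}$ to both components gives, for $u\ge0$,

$$\mathcal J^*_u\succeq[P_*,K^{gg}_{u+2v}],\qquad [P_*,K_u^{gg}]\succeq\mathcal J^*_{u+2v}. \tag{12}$$

*(a)* The distribution $\nu=P^{ini}K_v^{lg}$ satisfies (Z$_r$). Put $\mathcal I(s,u)=[\nu K_s^{gg},K_u^{gg}]$. Then

$$\mathcal J_t\preceq[P^{ini},K^{lg}_{t-v}]\preceq\mathcal I(s_1,t_1),\qquad s_1=t-2v,\quad t_1=t-v-\tau_0.$$

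The first relation uses $K_t=K^{lg}_{t-v}K_v^{gl}$. The second is Lemma 3 with $(a,b)=(l,g)$, $s=0$ and shift $\tau_0\ge v$. For this choice the right side of Eq. (8) equals $1/2$.

Define $s_{j+1}=s_j+t_j$ and $t_{j+1}=t_j-2^{-j}$. Since $t\ge\tau$, we have $t_j\ge1$ and $s_j\ge\tau_0+j$ for all $j\ge1$. By Eq. (2),

$$m^{gg}(2^{-j})\ge2^{-j-1}\ge\frac Ar\,e^{-s_j}.$$

Lemma 3 with $a=b=g$ and $\mu=\nu$ thus gives $\mathcal I(s_j,t_j)\preceq\mathcal I(s_{j+1},t_{j+1})$.

As $j\to\infty$, we have $\nu K^{gg}_{s_j}\to P_*$ and $t_j\to t_1-1$. With Eq. (12), we obtain

$$\mathcal J_t\preceq[P_*,K^{gg}_{t_1-1}]\preceq\mathcal J^*_{t-\tau+1}\preceq\mathcal J^*_{t-\tau}.$$

*(b)* Now let $\nu=P^{ini}K^{lg}_{t+v}$, and define $\mathcal I$ in the same way. Then

$$\mathcal J_t\succeq[P^{ini},K^{lg}_{t+v+\tau_1}]\succeq\mathcal I(s_1,t_1),\qquad s_1=\tau_1,\quad t_1=t+v+2\tau_1.$$

The first relation applies $K^{lg}_{v+\tau_1}$ to the noised copy. The second is Lemma 4 with $(a,b)=(l,g)$, $s=\delta$ and shift $\tau_1$, using the first alternative in Eq. (10).

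Define $s_{j+1}=s_j+t_j$ and $t_{j+1}=t_j+2^{-j}$. Then $s_j\ge\tau_1+j-1$, so

$$m^{gg}(2^{-j})\ge2^{-j-1}\ge2\Gamma^2e^{-s_j}.$$

Lemma 4 with $a=b=g$ and $\mu=\nu$ gives $\mathcal I(s_j,t_j)\succeq\mathcal I(s_{j+1},t_{j+1})$. Passing to the limit and using Eq. (12),

$$\mathcal J_t\succeq[P_*,K^{gg}_{t_1+1}]\succeq\mathcal J^*_{t+\tau'}.\qquad∎$$

### D. The whole relaxation spectrum of the backward propagator

Let $1=\sigma_0(t)\ge\sigma_1(t)\ge\dots$ be the singular values of $B_t:L^2(P^{ini})\to L^2(P_t)$, completed by zeros to a list of length $q^N$. Their squares are the eigenvalues of the chain that noises an image for a time $t$ and then denoises it. Let $E_{(0)}\le E_{(1)}\le\dots$ be the forward energies $E_{\vec\alpha}$, listed with multiplicity.

**Corollary 1.** *Under (Z$_r$) and (N$_\delta$), for all $t\ge\tau$ and all $0\le j<q^N$,*

$$e^{-(t+\tau')E_{(j)}}\le\sigma_j(t)\le e^{-(t-\tau)E_{(j)}}. \tag{13}$$

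*The upper bound needs only (Z$_r$), and the lower bound only (N$_\delta$).*

*Proof.* If $\mathcal J\succeq\mathcal J'$, the conditional expectation operator of $\mathcal J'$ is that of $\mathcal J$ composed on each side with a conditional expectation. These are contractions, so no singular value can increase (see also [18]). The singular values for $\mathcal J_u^*$ are $e^{-uE_{(j)}}$. ∎

### E. Factorization of the backward propagator itself

Theorem 1 processes both components. The triangle rule decides whether the noised copy can be left untouched.

**Theorem 2.** *Suppose that the pixel dynamics obeys the triangle rule.*

*(a) Under (Z$_r$), for every $t\ge\tau$ there is a Markov kernel $M_t$ with $B_t=K_{t-\tau}M_t$.*

*(b) Under (N$_\delta$), for every $t>0$ there is a Markov kernel $M'_t$ with $B_tM'_t=K_{t+\tau'}$.*

*Conversely, suppose that the triangle rule fails. Then there is a strictly positive distribution on a single pixel for which, whatever the fixed shifts, both factorizations fail at all large $t$.*

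*Proof.* Statements (a) and (b) are Lemmas 3 and 4 with $a=b=l$, and with $s=0$ and $s=\delta$ respectively.

For the converse, choose $\alpha,\beta,\gamma$ with $\langle l_\alpha l_\beta l_\gamma\rangle\ne0$ and $e_\gamma>e_\alpha+e_\beta$. Orthogonality forces $\beta\ne0$. Take $P^{ini}=p_*f$ with $f=1+c\,l_\beta$ and $c\ne0$ small, so that $f_t=K_tf=1+ce^{-te_\beta}l_\beta$. Since $\langle l_\alpha l_\gamma\rangle=0$,

$$\langle l_\alpha l_\gamma f_t^{\pm1}\rangle=\pm c\,e^{-te_\beta}\langle l_\alpha l_\beta l_\gamma\rangle+O(e^{-2te_\beta}). \tag{14}$$

We use the identity $B_t\phi=K_t(f\phi)/f_t$. If (a) holds, apply it to $\phi=l_\alpha/f$. If (b) holds, apply it to $l_\alpha$. The results are, respectively,

$$e^{-te_\alpha}\,l_\alpha/f_t=K_{t-\tau}(M_t\phi),\qquad e^{-(t+\tau')e_\alpha}\,l_\alpha f_t=K_t(f\,M'_tl_\alpha).$$

The functions in parentheses are bounded uniformly in $t$. Projecting on $l_\gamma$ shows that the corresponding quantity in Eq. (14) is $O(e^{-t(e_\gamma-e_\alpha)})=o(e^{-te_\beta})$. This is a contradiction. ∎

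Now start the backward dynamics from any distribution $Q$. Let $\mathcal D$ be any divergence that decreases under Markov kernels. Since $P_tB_t=P^{ini}$, the two factorizations give

$$\mathcal D(QK_{t+\tau'},P_{2t+\tau'})\le\mathcal D(QB_t,P^{ini})\le\mathcal D(QK_{t-\tau},P_{2t-\tau}). \tag{15}$$

The left inequality holds under the hypotheses of (b), and the right one under those of (a). Up to the shifts, denoising therefore forgets an initial error as fast as further noising would, and no faster. For $Q=P_*$, this extends the doubled exponent of [1] to all $N$.

## IV. Convergence properties for a large number of pixels

Let $d_F(t)=\|P_t-P_*\|_{TV}$ and $d_B(t)=\|B^{[0,t]}-P^{ini}\|_{TV}$. Define

$$\chi^2(t)=\sum_{\vec\alpha\ne\vec0}e^{-2tE_{\vec\alpha}}\bigl(L^{ini}_{\vec\alpha}\bigr)^2,\qquad \theta=\inf\{t\ge0:\chi^2(t)\le1\}.$$

### A. Cutoff for the forward dynamics

For independent spins started from one configuration, cutoff is classical [19]. For correlated data it can fail, and $\chi^2$ can be dominated by rare events. Zero-freeness rules out both possibilities, with or without the triangle rule.

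**Lemma 5.** *Assume (Z$_r$), and let $\varepsilon=r/(1296\,\Gamma)$. Then*

$$d_F(\theta+u)\le\tfrac12e^{-u}\quad(u\ge0),\qquad 1-d_F(\theta-u)\le2^{\,1-\varepsilon e^u/16}\quad(0\le u\le\theta).$$

*Proof.* The first bound follows from $4d_F^2\le\chi^2$ and from $E_{\vec\alpha}\ge1$ for $\vec\alpha\neq\vec 0$.

The second is trivial unless $\lambda=e^{-u}/\varepsilon\le1/16$, which we now assume. Then $\theta>0$ and $\chi^2(\theta)=1$. Put

$$t=\theta-u,\qquad \Omega=\frac1{1-d_F(t)},\qquad \nu=\Omega\min(P_t,P_*).$$

The distribution $\nu$ is bounded by both $\Omega P_t$ and $\Omega P_*$.

Introduce random fields $\zeta_n=\varepsilon\sum_{\alpha\ge1}\omega_{n\alpha}l_\alpha$, where the $\omega_{n\alpha}$ are independent and uniform on the unit circle. They satisfy $\|\zeta_n\|_\infty\le\varepsilon\Gamma$. For any distribution $\mu$ and any complex number $\xi$,

$$\mathbb E|Z_\mu(\xi\zeta)|^2=\sum_{\vec\alpha}|\varepsilon\xi|^{2n(\vec\alpha)}\Bigl(\sum_{\vec x}\mu(\vec x)L_{\vec\alpha}(\vec x)\Bigr)^2,$$

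where $n(\vec\alpha)\le E_{\vec\alpha}$ counts the nonzero entries of $\vec\alpha$. Hence

$$\mathbb E|Z_\nu(\zeta)|^2\le\sum\frac{\nu^2}{P_*}\le\Omega,\qquad \mathbb E|Z_{P_t}(\lambda\zeta)|^2\ge1+\chi^2(\theta)=2. \tag{16}$$

*(i) The ratio $R=Z_\nu/Z_{P_t}$ satisfies $\mathbb E|R(\zeta)|^2\le\Omega$.* Define

$$F_{\vec x}(h)=\frac{\prod_n(1+h_n(x_n))}{Z_{P_t}(h)},\qquad \mathcal K(\vec x,\vec y)=\mathbb E\bigl[F_{\vec x}(\zeta)F_{\vec y}(\bar\zeta)\bigr].$$

On the polydisc of radius $r/2$, with blocks $(h_n,h'_n)$, the function $F_{\vec x}(h)F_{\vec y}(h')$ satisfies the hypotheses of Lemma 1 with $\Lambda=81$. By the Schwarz lemma, the law of $(\zeta_n,\bar\zeta_n)$ satisfies Eq. (6), because $4\varepsilon\Gamma/r=1/324$. Thus $\mathcal K$ has positive entries. Being Hermitian, it is symmetric.

By the mean value property, $\sum_{\vec y}P_t(\vec y)\mathcal K(\vec x,\vec y)=\mathbb EF_{\vec x}(\zeta)=1$. Let $G=\nu/P_t$ on the support of $P_t$. The inequality $2G(\vec x)G(\vec y)\le G(\vec x)^2+G(\vec y)^2$ gives

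$$\mathbb E|R(\zeta)|^2=\sum_{\vec x,\vec y}P_t(\vec x)P_t(\vec y)G(\vec x)G(\vec y)\mathcal K(\vec x,\vec y)\le\sum P_tG^2\le\Omega.$$

*(ii) From the ratio to its denominator.* Fix $\zeta$ and consider $z(\xi)=Z_{P_t}(\xi\zeta)$ on the closed unit disc. Let $\oint$ denote the average over $|\xi|=1$, and put

$$U=1+\oint|Z_\nu(\xi\zeta)|^2,\qquad V=1+\oint|R(\xi\zeta)|^2.$$

By rotation invariance, $\mathbb EU$ and $\mathbb EV$ are at most $1+\Omega$.

Since $R(0)=1$, Jensen's formula gives $\oint\log^-|R|\le\oint\log^+|R|$. Therefore

$$\oint\log^+|z|\le\oint\log^+|Z_\nu|+\oint\log^+|R|\le\tfrac12\log(UV).$$

The function $z$ has no zeros and $z(0)=1$, so $\log|z|$ is harmonic with mean zero. It follows that $\oint\bigl|\log|z|\bigr|\le\log(UV)$. The Poisson kernel at the point $\lambda$ differs from $1$ by at most $4\lambda$, which gives $|z(\lambda)|^2\le(UV)^{8\lambda}$.

Take expectations, and use $16\lambda\le1$ and Eq. (16):

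$$2\le\bigl(\mathbb E\sqrt{UV}\bigr)^{16\lambda}\le(2\Omega)^{16\lambda}.$$

This is the second bound. ∎

### B. Cutoff for the reconstructive backward dynamics

**Theorem 3.** *Assume the triangle rule, (Z$_r$) and (N$_\delta$). Then, for every $N$,*

$$d_B\Bigl(\frac\theta2+u\Bigr)\le\frac12e^{\tau-2u}\qquad(u\ge\tau),$$

$$1-d_B\Bigl(\frac\theta2-u\Bigr)\le2^{\,1-\varepsilon e^{2u-\tau'}/16}\qquad\Bigl(\frac{\tau'}2\le u<\frac\theta2\Bigr).$$

*Proof.* Equation (15) with $Q=P_*$ gives $d_B(t)\ge d_F(2t+\tau')$ for $t>0$, and $d_B(t)\le d_F(2t-\tau)$ for $t\ge\tau$. Apply Lemma 5. ∎

For fixed $r$ and $\delta$, the reconstruction error therefore drops from near one to near zero in a bounded window around $\theta/2$, whenever $\theta\to\infty$.

## V. Application to spin-flip generative models

### A. Spectrum, hypercontractivity and cutoff time

For spins $S_n=\pm1$ that flip symmetrically, $k_t(S,s)=1+e^{-t}Ss$ and the triangle rule holds. Under (Z$_r$) and (N$_\delta$), Eq. (13) arranges the singular values in consecutive groups of sizes $\binom Nk$. The $k$-th group lies between $e^{-k(t+\tau')}$ and $e^{-k(t-\tau)}$.

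Inequalities for independent spins also transfer to the data. The two-function hypercontractive inequality [20] states that $\mathbb E[GH]\le\|G\|_{1+\rho}\|H\|_{1+\rho}$ for functions $G,H$ of the two components of $\mathcal J_u^*$, where $\rho=e^{-u}$. Apply it to $M_1G$ and $M_2H$, with the kernels of Theorem 1(a), and use Jensen's inequality. Under (Z$_r$) alone, for $t\ge\tau$ and $\rho=e^{-(t-\tau)}$, this gives

$$\sum_{\vec S,\vec s}\mathcal J_t(\vec S,\vec s)\,G(\vec S)H(\vec s)\le\|G\|_{L^{1+\rho}(P^{ini})}\,\|H\|_{L^{1+\rho}(P_t)}. \tag{17}$$

To locate the cutoff, let $\mathcal C_I$ be the mean of $\prod_{n\in I}S_n$ in the data, and let $\mathcal W_k=\sum_{|I|=k}\mathcal C_I^2$. Then $\chi^2(t)=\sum_{k\ge1}\mathcal W_ke^{-2kt}$. Comparison with a geometric series shows that the time of Theorem 3 is

$$\frac\theta2=\max_{k\ge1}\frac{\log^+\mathcal W_k}{4k}+O(1), \tag{18}$$

where the last term lies between $0$ and $\frac14\log2$. For fixed $r$, $\delta$ and $c>0$, two cases are common.

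(i) If $\mathcal W_1\ge cN$, then $\theta/2=\frac14\log N+O(1)$, because $\mathcal W_k\le N^k$.

(ii) If $\mathcal W_1=O(\sqrt N)$ and $\mathcal W_2\ge cN$, then $\theta/2=\frac18\log N+O(1)$.

The lower bound in (ii) follows from Eq. (18). For the upper bound, let $\psi(\rho)$ be the average of $-\log Z_{P^{ini}}$ at the fields $h_n(S)=\rho s_nS$, with $\vec s$ uniform. This function is even and holomorphic for $|\rho|<r$, and its Taylor series starts with $\mathcal W_1\rho^2/2$. Equation (5) and Cauchy's inequalities give

$$\psi(\rho)\le\tfrac12\mathcal W_1\rho^2+N(2\rho/r)^4\qquad(0\le\rho\le r/4).$$

Now $\psi(e^{-t})$ is the relative entropy of $P_*$ with respect to $P_t$. By Pinsker's inequality, $d_F\le1/2$ at a time $\frac14\log N+O(1)$. Lemma 5 then gives $\theta\le\frac14\log N+O(1)$.

### B. The Ising model in dimension $d$

**Corollary 2.** *Let $P^{ini}$ be the nearest-neighbour Ising ferromagnet on $[-L,L]^d\cap\mathbb Z^d$, at inverse temperature $\beta$, with zero field and free boundary conditions.*

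*(a) For every $\beta$, the conclusion of Theorem 1(b) holds with a shift independent of $L$.*

*(b) The conclusion of Theorem 1(a) holds with some shift independent of $L$ if and only if $\beta<\beta_c$.*

*(c) For $0<\beta<\beta_c$, the reconstruction has a cutoff at time $\frac18\log N+O(1)$.*

*Proof.* Part (a) follows from Lemma 2.

Let $\beta<\beta_c$. Jiang and Newman [21, Corollary 1] proved that the partition function has no zero in a uniform complex field $|H|<H_0$, with $H_0>0$ independent of $L$. The cumulant series of the total magnetization therefore converges absolutely in this disc.

Shlosman [22] proved that the joint cumulants of $2k$ spins, distinct or not, have the sign $(-1)^{k-1}$. Odd cumulants vanish by symmetry. Since all terms of a given order have the same sign, the multivariate cumulant series converges absolutely for $\max_n|H_n|<H_0$. Its exponential is the mean of $\exp\sum_nH_nS_n$, which therefore has no zeros there.

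We can write $1+h_n(S)=c_ne^{H_nS}$, with $c_n\ne0$ and $|H_n|\le-\log(1-\|h_n\|_\infty)$. So (Z$_r$) holds with $r=1-e^{-H_0}$, and Theorem 1(a) applies. Moreover $\mathcal W_1=0$, and neighbouring spins have correlation at least $\tanh\beta$ by Griffiths' inequality. Case (ii) above gives (c).

Now let $\beta\ge\beta_c$. The susceptibility $\chi_L=N^{-1}\operatorname{Var}\sum_nS_n$ diverges as $L\to\infty$ [21, Remark 4]. The singular value $\sigma_1(t)$ is at least the correlation coefficient of the total magnetizations at times $0$ and $t$. Thus

$$\sigma_1(t)^2\ge\frac{e^{-2t}\chi_L}{e^{-2t}\chi_L+1-e^{-2t}}\longrightarrow1$$

for each fixed $t$. A shift $\tau$ independent of $L$ would instead force $\sigma_1(\tau+1)\le e^{-1}$. ∎

### C. The one-dimensional chain with inhomogeneous couplings

The toy model of [1] is $P^{ini}\propto\exp\sum_nJ_nS_{n-1}S_n$ with $S_0=1$. Suppose that $0<J_-\le|J_n|\le J_+$, with arbitrary signs. Lemma 2 gives (N$_\delta$).

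To check (Z$_r$), write $1+h_n(S)=c_n(1+\xi_nS)$, where $c_n\neq0$ and $|\xi_n|<r/(1-r)$. Summing over the spins from the right end produces factors proportional to $1+\eta_nS_n$, with $\eta_N=\xi_N$ and

$$\eta_n=\frac{\xi_n+\eta_{n+1}\tanh J_{n+1}}{1+\xi_n\eta_{n+1}\tanh J_{n+1}}.$$

If all $|\xi_n|\le\frac25(1-\tanh J_+)$, this recursion preserves $|\eta_n|\le1/2$ and no factor vanishes. So (Z$_r$) holds with $r$ independent of $N$.

The magnetizations $\prod_{j\le n}\tanh J_j$ decay geometrically, so $\mathcal W_1=O(1)$. Also $\mathcal W_2\ge(N-1)\tanh^2J_-$. The cutoff is therefore at $\frac18\log N+O(1)$. The magnetizations give the leading term as $t\to\infty$ at fixed $N$ [1], but the pair correlations determine the time needed to generate a long chain.

### D. An example with frozen local dynamics

Let $N$ be even, and let $P^{ini}$ be uniform on the binary code spanned by $N/2$ independent uniform words. For nonempty $I$, the correlation $\mathcal C_I$ equals $1$ with probability $2^{-N/2}$, and $0$ otherwise. Hence

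$$\mathbb E\sum_{I\ne\emptyset}3^{-|I|}\,\mathcal C_I\le2^{-N/2}(4/3)^N\longrightarrow0.$$

With probability tending to one, $\sum_I\mathcal C_I\prod_{n\in I}\xi_n$ then has no zero for $|\xi_n|<1/3$, so (Z$_{1/4}$) holds.

By the Gilbert–Varshamov bound, distinct codewords are also at a distance proportional to $N$ with high probability. No dynamics that changes a bounded number of spins can then move within the support. Nevertheless, Theorems 1(a) and 2(a), the upper bound in Eq. (13), and Eq. (17) all hold with an absolute constant $\tau$.

## VI. Conclusion

We have considered finite-state pixels with reversible noise, and data that are zero-free near zero field and contain some noise. For such data, an image and its noised copy are exactly equivalent to $N$ independent pairs of pixels, up to time shifts that do not depend on $N$. This determines the whole relaxation spectrum of the backward dynamics up to those shifts. Under the triangle rule, the two propagators also factor through each other, and reconstruction occurs at the time $\theta/2+O(1)$. For the zero-field Ising model, the equivalence holds precisely in the paramagnetic phase.

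The results have three limits.

(i) The kernels are not claimed to be local or efficiently computable.

(ii) Zero-freeness is shown to be sufficient. We have proved that it is sharp only for the Ising family.

(iii) The theorems do not cover continuous pixels. For the Jacobi process considered in [1], $l_1^2$ has a component on $l_2$ while $e_2>2e_1$, so the argument around Eq. (14) excludes the factorizations of Theorem 2. Whether Theorem 1 extends to this process, or to Ornstein–Uhlenbeck noise, is left open.
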